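# Adaptive Distributionally Robust Optimal Control with Unknown Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimal control (DROC) protects against noise whose distribution may move within a given ambiguity set. Adaptive versions revise that set as data arrive. With unbounded costs, the revisions can make the expected cost infinite even though every Bellman equation solved along the way has a finite value. We determine exactly when an ambiguity set can be learned at finite cost. Nature secretly selects one set from a known family and then, at each step, any discrete distribution in that set. We prove that one policy has uniformly bounded weighted cost over the family if and only if the ordinary DROC problems built on weighted geometric means of the candidate sets have uniformly bounded weighted values. The dynamics may be nonlinear, on arbitrary state and action spaces. The result covers all finite families of convex, possibly decision-dependent sets, all families of convex sets on a finite support, and families of Wasserstein balls. An episodic algorithm attains the criterion. We deduce the exact trade-off between growth rates, show that learning is free for convex families, and prove that $k$ candidates require stability of the $k$-th moment in the worst case. We also give a learnable problem on which every rule based on observed frequencies fails.

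## 1 Introduction

A stochastic optimal control (SOC) problem asks for a policy that minimizes

$$\mathbb E\Big[\sum_{t\ge0}\gamma^t\mathcal C(s_t,a_t)\Big],\qquad s_{t+1}=g(s_t,a_t,\xi_t),\tag{1.1}$$

where $s_t$, $a_t$ and $\xi_t$ are the state, the action and the noise. The noise distribution is rarely known. DROC assumes only that it lies in an ambiguity set $\mathcal P$, and solves

$$V(s)=\inf_{a}\Big\{\mathcal C(s,a)+\gamma\sup_{p\in\mathcal P}\sum_\xi p(\xi)V(g(s,a,\xi))\Big\}.\tag{1.2}$$

The resulting guarantee survives arbitrary changes of the distribution within $\mathcal P$ [2, 3], but the controller does not learn. Episodic Bayesian control [4] instead assumes i.i.d. noise, updates a posterior, and solves a new Bellman equation in each episode. Ma, Chen, Xu and Zhou [1] join the two approaches by placing a posterior credible set in (1.2). They prove consistency, a credibility guarantee for the stationary policy of one episode, and robustness of the computed values to contaminated samples.

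Two difficulties remain. First, the drift condition of [1] holds for every action and every noise value, so all policies have finite cost. This excludes systems that the controller must stabilize. For such systems, a guarantee for one episode's policy does not transfer to the policy that is executed, which keeps changing (Proposition 2). Second, a credible set shrinks to a point, so its protection against contamination during operation disappears as data accumulate.

We therefore keep both kinds of uncertainty. A family $(\mathcal P_\theta)_{\theta\in\Theta}$ of candidate ambiguity sets is given. Nature fixes a hidden $\theta$, which may be learned. It then chooses each noise distribution from $\mathcal P_\theta$, with full knowledge of the past. We ask: (a) when does one policy have finite cost under all candidates; (b) which ambiguity set should be attached to a belief about $\theta$; and (c) how should that belief be updated, given that a set of distributions has no likelihood?

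The answers rest on the *pool* of the candidates under a belief $\nu$:

$$\mathcal P_\nu:=\Big\{\prod_{\theta}p_\theta^{\nu_\theta}:\ p_\theta\in\mathcal P_\theta\Big\}.\tag{1.3}$$

The product is pointwise and is not renormalized. Our contributions are as follows.

- **Exact criterion.** Learning at bounded weighted cost is possible exactly when equation (1.2), with the pools (1.3) as ambiguity sets, has solutions bounded uniformly in $\nu$ (Theorems 2 and 3). Necessity holds for all history-dependent randomized policies, including those that augment the state with a belief.
- **Solution method.** Algorithm 1 solves one pooled Bellman equation per episode, on the original state space. It updates the belief by a tempered Bayes rule whose likelihoods are dual variables of that equation (Theorem 1). The frequencies of the observations cannot replace these variables (Proposition 3).
- **The price of learning.** We find all attainable growth rates (Corollary 1). Learning costs nothing in stability for balls whose centers range over a convex set (Corollary 2). For $k$ arbitrary candidates, $k$-th moment stabilizability of each suffices, and no lower moment does (Corollary 3). For i.i.d. noise we obtain a finite-sample guarantee for the executed policy (Corollary 4).

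Models with a learnable parameter and persistent ambiguity go back to Epstein and Schneider [5]. Appel and Kosoy [6] prove regret bounds for such models with bounded rewards. With unbounded costs, even a known distribution can make the value infinite [7]. For unknown noise distributions, the available results give almost sure stabilization [8], stability of a fixed controller with high confidence [9, 10], or stability in the limit of a consistent posterior [11]. Rantzer [12] gives a sufficient condition, involving pairwise averages of models, for minimax adaptive control of finitely many linear systems. Guo [13] characterizes adaptive stabilizability of jump linear systems with a hidden mode, and Merhav [14] studies strategies that minimize exponential moments. We know of no earlier necessary and sufficient condition for the model considered here.

Several of our tools are classical. For single distributions, (1.3) is the unnormalized logarithmic opinion pool [15]. Its largest mass governs tests between two convex sets of distributions, also against an adaptive adversary [16, 17]. Theorem 1 is a bounded form of the Calderón–Lozanovskii duality [18, 19]. Algorithm 1 combines approachability by exponential weights [20, 21] with dwell-time switching [22], and its belief resembles Grünwald's e-posterior [23].

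Section 2 sets up the model and the reformulation. Section 3 proves the criterion, Section 4 derives its consequences, and Section 5 solves three examples.

We write $\Delta(\Theta)$ for the finitely supported probability vectors on $\Theta$. Products with exponents $\nu_\theta$ run over the support of $\nu$. For $U\ge0$, $\|U\|_w$ is the least $M$ with $U\le Mw$. We set $0\cdot\infty=0$, and AM–GM denotes the weighted arithmetic–geometric mean inequality.

## 2 Adaptive DROC Model

### 2.1 Candidate and pooled ambiguity sets

Let $\mathcal S$, $\mathcal A$ and $\Xi$ be arbitrary nonempty sets, let $\gamma>0$, and let $\mathcal C:\mathcal S\times\mathcal A\to[0,\infty)$. A *measure* on $\Xi$ means a summable function $p:\Xi\to[0,\infty)$, and a *distribution* is a measure of mass one. All distributions are thus discrete, and no measurability questions arise.

An ambiguity set assigns a nonempty set $\mathcal P(s,a)$ of measures to each pair $(s,a)$. Its risk functional is

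$$\rho(h):=\sup_{p\in\mathcal P(s,a)}\sum_\xi p(\xi)h(\xi),\qquad h:\Xi\to[0,\infty].$$

We suppress $(s,a)$ and write $U\circ g$ for the function $\xi\mapsto U(g(s,a,\xi))$.

A policy $\pi$ assigns a discrete distribution on $\mathcal A$ to each history $(s_0,a_0,\xi_0,\dots,s_t)$. A strategy of nature assigns a member of $\mathcal P(s_t,a_t)$ to each history and action. Together they give each finite path a mass, namely the product of the action probabilities and noise masses along it. The symbol $\mathbb E$, applied to a quantity determined at time $t$, denotes its sum against the masses of paths up to that time. For distributions this is the usual expectation. Define

$$V^\pi(s):=\sup_{\text{nature}}\ \sum_{t\ge0}\gamma^t\,\mathbb E\,\mathcal C(s_t,a_t)\quad(s_0=s),\qquad V:=\inf_\pi V^\pi.$$

The subscripts $\theta$ and $\nu$ refer to the candidate $\mathcal P_\theta$ and to the pool (1.3), which is formed separately at each $(s,a)$. The following assumption is in force throughout.

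**Assumption 1.** Each $\mathcal P_\theta(s,a)$ is a convex set of distributions. There are $w:\mathcal S\to[0,\infty)$ and $\kappa\ge1$ such that, for all $s,a,\theta$,

$$w(s)\le\mathcal C(s,a),\qquad \gamma\rho_\theta(w\circ g)\le\kappa\,\mathcal C(s,a).\tag{2.1}$$

States with $w(s)=0$ are absorbing and cost nothing.

Convexity is no restriction, since taking convex hulls leaves $\rho_\theta$ unchanged. No smallness of $\kappa$ is required. Linear systems with bounded multiplicative noise and positive definite quadratic costs, stopped at the origin, satisfy the assumption. A controller that observes only states is covered by taking $\xi_t=s_{t+1}$. Since the sets may depend on $(s,a)$, actions can affect how much is learned.

**Definition 1.** The family is *learnable* if some policy $\pi$ satisfies $\sup_\theta\|V^\pi_\theta\|_w<\infty$.

By AM–GM,

$$\rho_\nu\le\sum_\theta\nu_\theta\rho_\theta.\tag{2.2}$$

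Members of a pool have mass at most one. The missing mass reflects how well one observation separates the candidates, and it acts as an additional discount.

### 2.2 Bellman equation and reformulation

For any ambiguity set, let $\mathcal LU(s):=\inf_a\{\mathcal C(s,a)+\gamma\rho(U\circ g)\}$.

**Lemma 1.** The value $V$ is the least function $U:\mathcal S\to[0,\infty]$ with $\mathcal LU\le U$. Moreover, $\mathcal LV=V\ge w$.

*Proof.* Nature can choose its continuation separately after each first action and noise value. Splitting off the first step therefore gives $V^\pi\ge\mathcal LV$ for every $\pi$, so $V\ge\mathcal LV\ge w$.

Let $\mathcal LU\le U$ and $0<\delta<1$. We may set $U=0$ where $w=0$. At each state choose an action with $\mathcal C+\gamma\rho(U\circ g)\le U+\delta w$. Then $(1-\delta)\mathcal C+\gamma\rho(U\circ g)\le U$, and iteration gives $(1-\delta)V\le U$. Hence $V\le U$. Taking $U=\mathcal LV$, which is allowed by monotonicity of $\mathcal L$, gives $V\le\mathcal LV$. ∎

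**Lemma 2.** Let two ambiguity sets have risk functionals $\rho,\rho'$ and values $V,V'$. Suppose that $0\le\zeta<1$ and $\gamma\rho'(V\circ g)\le\gamma\rho(V\circ g)+\zeta\mathcal C$ for all $(s,a)$. Then $V'\le V/(1-\zeta)$.

*Proof.* For $U=V/(1-\zeta)$ we have $\mathcal C+\gamma\rho'(U\circ g)\le(\mathcal C+\gamma\rho(V\circ g))/(1-\zeta)$. Take the infimum over $a$ and apply Lemma 1. ∎

The next theorem turns one bound on the pooled risk into simultaneous bounds for all candidates. Call a family $\ell=(\ell_\theta)_{\theta\in\Theta}$ of positive functions on $\Xi$ *$\nu$-balanced* if $\prod_\theta\ell_\theta(\xi)^{\nu_\theta}\ge1$ for every $\xi$.

**Theorem 1 (Reformulation of the pooled risk).** Let $\Theta$ be finite. Fix $(s,a)$, $\nu\in\Delta(\Theta)$ and $h:\Xi\to[0,\infty)$ with $H:=\max_\theta\rho_\theta(h)<\infty$.

(i) Every $\nu$-balanced $\ell$ satisfies $\rho_\nu(h)\le\max_\theta\rho_\theta(\ell_\theta h)$.

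(ii) Suppose that the positive entries of $\nu$ are at least $\tau>0$, and let $0<\omega<1$. Then some $\nu$-balanced $\ell$ with values in $[\omega,\omega^{-1/\tau}]$ satisfies
$$\max_{\theta\in\Theta}\rho_\theta(\ell_\theta h)\le\rho_\nu(h)+\omega H.$$

*Proof.* Part (i). By balance and AM–GM,
$$h\prod_\theta p_\theta^{\nu_\theta}\le\prod_\theta(\ell_\theta hp_\theta)^{\nu_\theta}\le\sum_\theta\nu_\theta\ell_\theta hp_\theta.$$
Sum over $\xi$ and take the supremum.

Part (ii). Put $B=\omega^{-1/\tau}$. Let $X$ be the set of $\nu$-balanced families in $[\omega,B]^{\Theta\times\Xi}$. It is nonempty, convex, and compact in the product topology. Let $Y$ be the set of families $m=(c_\theta p_\theta)_\theta$ with $c\in\Delta(\Theta)$ and $p_\theta\in\mathcal P_\theta(s,a)$. It is convex because each candidate is. Define
$$F(\ell,m)=\sum_\xi h(\xi)\sum_\theta m_\theta(\xi)\ell_\theta(\xi).$$
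Then $\sup_YF(\ell,\cdot)=\max_\theta\rho_\theta(\ell_\theta h)$.

The function $F$ is affine in each variable. It is continuous in $\ell$, because the series converges uniformly. For such a function on the product of a compact convex set and a convex set, Fan's minimax theorem [24] gives $\min_X\sup_YF=\sup_Y\min_XF$. It therefore suffices to find, for each $m\in Y$, some $\ell\in X$ with

$$\sum_\theta m_\theta(\xi)\ell_\theta(\xi)\le\prod_\theta p_\theta(\xi)^{\nu_\theta}+\omega\sum_\theta m_\theta(\xi)\quad\text{for all }\xi.\tag{2.3}$$

Fix $\xi$ and omit it. Balance holds automatically if $\ell_\theta=B$ for some $\theta\in\operatorname{supp}\nu$, since $B^\tau\omega=1$.

If $m_\theta=0$ for some $\theta\in\operatorname{supp}\nu$, give that coordinate the value $B$ and all others the value $\omega$. Then (2.3) holds.

Otherwise put $G=\prod_\theta(m_\theta/\nu_\theta)^{\nu_\theta}$. AM–GM gives $\prod_\theta(c_\theta/\nu_\theta)^{\nu_\theta}\le1$, so $G\le\prod_\theta p_\theta^{\nu_\theta}$. On $\operatorname{supp}\nu$, let $\ell_\theta$ be the projection of $\nu_\theta G/m_\theta$ onto $[\omega,B]$. Elsewhere let $\ell_\theta=\omega$. The unprojected numbers have weighted geometric mean one. Projection either lowers none of them or sets one equal to $B$, so $\ell$ is balanced. Finally, $m_\theta\ell_\theta\le\nu_\theta G+\omega m_\theta$ for every $\theta$. Summing gives (2.3). ∎

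**Remark 1.** For finite $\Xi$, computing $\rho_\nu(h)$ is a concave maximization over $(p_\theta)$. Suppose it has a strictly positive maximizer $(p^*_\theta)$, with geometric mean $q^*$. The first-order conditions show that $\ell_\theta=q^*/p_\theta^*$ satisfies $\rho_\theta(\ell_\theta h)=\rho_\nu(h)$ on $\operatorname{supp}\nu$. Thus $1/\ell_\theta$ is proportional to the likelihood under the member of $\mathcal P_\theta$ that is least favorable *for the current decision*.

## 3 Learnability Analysis

We show that learnability is equivalent to

$$\sup_{\nu\in\Delta(\Theta)}\|V_\nu\|_w<\infty.\tag{3.1}$$

### 3.1 Finite families

Let $|\Theta|=k$. Given $M\ge2$, put $\eta=1/(8M)$ and $\omega=\eta/(2M\kappa)$.

**Lemma 3.** Suppose that $V_\nu\le Mw$ and that the positive entries of $\nu$ are at least $\tau$. For each state $s$ there are an action $a$ and a $\nu$-balanced $\ell$ with values in $[\omega,\omega^{-1/\tau}]$ such that

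$$\mathcal C(s,a)\le2V_\nu(s),\qquad\gamma\rho_\theta\big(\ell_\theta\cdot V_\nu\circ g\big)\le(1-3\eta)V_\nu(s)\quad\text{for all }\theta\in\Theta.\tag{3.2}$$

*Proof.* If $w(s)=0$, take $\ell\equiv1$ and any action. Otherwise Lemma 1 gives an action such that $h=\gamma V_\nu\circ g$ satisfies $\mathcal C(s,a)+\rho_\nu(h)\le V_\nu(s)+w(s)/2$. This implies the first inequality. By (2.1),
$$\rho_\nu(h)\le V_\nu(s)-w(s)/2\le(1-4\eta)V_\nu(s),\qquad \max_\theta\rho_\theta(h)\le M\kappa\,\mathcal C(s,a)\le2M\kappa V_\nu(s).$$
Now apply Theorem 1(ii). ∎

Suppose that (3.1) holds with bound $M$, and set

$$\alpha=\frac{\eta}{2\log(1/\omega)},\qquad L=\frac k\alpha\log\frac1\omega,\qquad D=\Big\lceil\frac{\log M}{\eta}\Big\rceil,\qquad\beta=\frac{\eta}{DL^2}.$$

**Algorithm 1 (Episodic DROC with pooled ambiguity sets).** Start from the uniform belief $\mu_0$. In episode $n=0,1,\dots$:

1. Form the credible set $\Theta_n=\{\theta:\mu_n(\theta)\ge\alpha/k\}$, which has mass at least $1-\alpha$. Let $\nu_n=\mu_n(\cdot\mid\Theta_n)$.
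2. Compute the value $V_{\nu_n}$ of the DROC problem with ambiguity set $\mathcal P_{\nu_n}$.
3. For $t=nD,\dots,(n+1)D-1$, obtain $a_t$ and $\ell^t$ from Lemma 3 at $s_t$, with $\nu=\nu_n$ and $\tau=\alpha/k$. Apply $a_t$ and observe $\xi_t$.
4. Set $\mu_{n+1}(\theta)\propto\mu_n(\theta)\prod_t\ell^t_\theta(\xi_t)^{-\beta}$, where the product runs over the episode.

**Theorem 2 (Exact criterion).** For a finite family, the following are equivalent:

(i) the family is learnable;

(ii) $\|V_\nu\|_w<\infty$ for every $\nu\in\Delta(\Theta)$;

(iii) condition (3.1) holds.

If (3.1) holds with bound $M\ge2$, then under every candidate and every strategy of nature, Algorithm 1 satisfies

$$\gamma^t\,\mathbb E\,\mathcal C(s_t,a_t)\le2Mk^{1/\beta}\omega^{-D}e^{-\eta t}\,w(s_0),\qquad t\ge0.\tag{3.3}$$

*Proof.* (i)⇒(ii). Fix a policy $\pi$. A strategy of nature for $\mathcal P_\nu$ selects a tuple $(p_\theta)$ after every history and action. Its components are strategies of nature for the individual candidates. The mass of a path in the pooled problem is the $\nu$-weighted geometric mean of its masses under these components. AM–GM gives

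$$V_\nu\le V_\nu^\pi\le\sum_\theta\nu_\theta V_\theta^\pi.\tag{3.4}$$

(ii)⇒(iii). Fix $\nu$ and apply Lemma 3 with constants suited to this $\nu$. The functions $\log\ell_\theta$ are bounded uniformly in $s$. Hence $e^\eta\ell$ is $\nu'$-balanced, at every state, for all $\nu'$ in a neighborhood of $\nu$. By Theorem 1(i), the same actions satisfy $\gamma\rho_{\nu'}(V_\nu\circ g)\le e^{-2\eta}V_\nu$. Since $\mathcal C\le2V_\nu$ at these actions, $V_{\nu'}\le2V_\nu/(1-e^{-2\eta})$. Compactness of $\Delta(\Theta)$ gives (3.1).

(iii)⇒(i). It suffices to prove (3.3). Put $Y_t^\theta=\sum_{u<t}\log\ell_\theta^u(\xi_u)$.

*Step 1: a pathwise lower bound on $Y^\theta_t$.* Let $z_\theta$ be the increment of $Y^\theta$ over episode $n$. Then
$$-DL\le-D\log(1/\omega)\le z_\theta\le DL.$$
Balance gives $\sum_{\theta\in\Theta_n}\mu_n(\theta)z_\theta\ge0$. The other candidates have total mass at most $\alpha$, so
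$$\sum_\theta\mu_n(\theta)z_\theta\ge-\alpha D\log(1/\omega)=-\eta D/2.$$
Hoeffding's lemma yields
$$\log\sum_\theta\mu_n(\theta)e^{-\beta z_\theta}\le\frac{\beta\eta D}2+\frac{\beta^2D^2L^2}2=\beta\eta D.$$
The sums on the left are the normalizing constants in the belief update. Multiplying them over the first $n$ episodes gives $k^{-1}\sum_\theta\exp(-\beta Y^\theta_{nD})\le e^{\beta\eta nD}$. Within an episode, $Y^\theta$ decreases by at most $D\log(1/\omega)$. Consequently, on every path and for every $\theta$,

$$\exp(-Y_t^\theta)\le k^{1/\beta}\omega^{-D}e^{\eta t}.\tag{3.5}$$

*Step 2: decay under the true candidate.* Let nature use $\mathcal P_\theta$, and put
$$Z_t=\gamma^t\,V_{\nu_{\lfloor t/D\rfloor}}(s_t)\exp(Y_t^\theta).$$
By (3.2), $\mathbb EZ_{t+1}\le(1-3\eta)\mathbb EZ_t$ when $t$ and $t+1$ lie in the same episode. A change of episode contributes a further factor of at most $M\le e^{\eta D}$, because $V_{\nu_{n+1}}\le Mw\le MV_{\nu_n}$. Therefore $\mathbb EZ_t\le Me^{-2\eta t}w(s_0)$.

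Finally, $\gamma^t\mathcal C(s_t,a_t)\le2Z_t\exp(-Y^\theta_t)$ by (3.2). Together with (3.5), this proves (3.3). ∎

**Remark 2.** The proofs of Theorems 1 and 2 never use that the candidates consist of measures of mass one. They apply to any convex sets of measures satisfying (2.1). Also, Step 2 uses only that the true risk functional is bounded by $\rho_\theta$. Hence (3.3) holds for every ambiguity set whose risk functional is bounded by that of one candidate.

### 3.2 Infinite families

**Assumption 2.** One of the following holds.

(i) For every $\delta>0$ there is a finite $F\subseteq\Theta$ such that each $\theta\in\Theta$ has some $\theta'\in F$ with $\rho_\theta\le(1+\delta)\rho_{\theta'}$ at all $(s,a)$.

(ii) The set $\Xi$ has $J<\infty$ elements, the candidates do not depend on $(s,a)$, and $\gamma w(g(s,a,\xi))\le\kappa\,\mathcal C(s,a)$ for all $s,a,\xi$.

Case (ii) is the finite-support setting of [1] and places no further restriction on the family. Case (i) includes all finite families.

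Case (i) also includes any family of 1-Wasserstein balls of discrete distributions on a compact metric space, with radii in a fixed interval $[r_0,r_1]\subset(0,\infty)$. Indeed, the pairs (center, radius) form a totally bounded set. Take a finite $\delta r_0$-net for the sum of the two distances, and let $(P',r')$ be the net point assigned to a given ball. Any $p$ in that ball lies within $(1+\delta)r'$ of $P'$. Thus $p'=(p+\delta P')/(1+\delta)$ lies within $r'$ of $P'$, and $p\le(1+\delta)p'$.

**Theorem 3.** Under Assumption 2, the family is learnable if and only if (3.1) holds.

*Proof.* Necessity is (3.4). Conversely, let (3.1) hold with bound $M$. We construct finitely many convex sets of measures $\mathcal P_\theta^+$, $\theta\in F$, with three properties:

- they satisfy (2.1) with constant $2\kappa$;
- every original risk functional is bounded by one of theirs;
- their pools satisfy $V_\nu^+\le2Mw$.

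Theorem 2 and Remark 2 then complete the proof.

In case (i), take $\delta=1/(2M\kappa)$ and $\mathcal P_\theta^+=(1+\delta)\mathcal P_\theta$. The first two properties are immediate. By (2.1) and (2.2), $\gamma\rho^+_\nu(V_\nu\circ g)\le\gamma\rho_\nu(V_\nu\circ g)+\mathcal C/2$. Lemma 2 gives the third.

In case (ii), take $\delta=1/(6JM\kappa)$ and choose $b>0$ with $(2Jb/\delta)^{\delta/J}\le\delta$. In particular, $2Jb<\delta$. The subsets of the simplex are totally bounded in the Hausdorff distance. So there is a finite $F\subseteq\Theta$ such that each candidate is at distance less than $b$, in the maximum norm, from one indexed by $F$. Put $\mathcal P_\theta^+=\{p+b:p\in\mathcal P_\theta\}$. The first two properties hold.

The third needs care, because a candidate with tiny belief weight can force the pool to vanish at a point. Fix $\nu\in\Delta(F)$ and let
$$F_\xi=\Big\{\theta\in F:\ \sup_{p\in\mathcal P_\theta}p(\xi)\le Jb/\delta\Big\}.$$
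Call $\xi$ *negligible* if $\nu(F_\xi)>\delta/J$. Let $F_0$ be the union of the sets $F_\xi$ over the other points. Then $u:=\nu(F_0)\le\delta$. Put $\nu'=\nu(\cdot\mid F\setminus F_0)$. By averaging $J$ members of $\mathcal P_\theta$, choose $\bar p_\theta\in\mathcal P_\theta$ with $\bar p_\theta(\xi)\ge b/\delta$ whenever $\theta\notin F_\xi$.

Given $q=\prod_\theta(p_\theta+b)^{\nu_\theta}\in\mathcal P^+_\nu$, define
$$p'_\theta=\frac{p_\theta+\delta\bar p_\theta}{1+\delta}\in\mathcal P_\theta,\qquad q'=\prod_\theta(p'_\theta)^{\nu'_\theta}\in\mathcal P_{\nu'}.$$
At a negligible point, $q(\xi)\le2(2Jb/\delta)^{\delta/J}\le2\delta$. At any other point, $p_\theta(\xi)+b$ is at most $(1+\delta)p'_\theta(\xi)$ for $\theta\notin F_0$, and at most $1+\delta$ for $\theta\in F_0$. By AM–GM,
$$q(\xi)\le(1+\delta)q'(\xi)^{1-u}\le(1+\delta)(q'(\xi)+\delta)\le q'(\xi)+3\delta.$$
Thus $q\le q'+3\delta$ everywhere. It follows that
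$$\gamma\rho_\nu^+(V_{\nu'}\circ g)\le\gamma\rho_{\nu'}(V_{\nu'}\circ g)+3\delta JM\kappa\,\mathcal C.$$
Since $3\delta JM\kappa=1/2$, Lemma 2 gives $V_\nu^+\le2V_{\nu'}\le2Mw$. ∎

**Remark 3.** Let $\Theta=\mathcal A=\{1,\dots,k\}$, $\mathcal S=[0,\infty)$ and $\mathcal C=w=s$. Under $\theta$, let $\xi=\mathbf 1\{a=\theta\}$. The next state is $0$ if $\xi=1$, and $2s/\gamma$ otherwise. Playing any $a\in\operatorname{supp}\nu$ shows that $V_\nu=w$. Yet every policy misses $k-1$ times with probability at least $1/k$ under some candidate, so its cost is at least $2^{k-1}w/k$. The constant in (3.3) must therefore grow exponentially in $k$. The same example with $\Theta=\mathcal A=\mathbb N$ shows that Assumption 2 cannot be dropped.

## 4 The Price of Learning

### 4.1 Growth rates

Let $r_\theta(\pi)$ be the infimum of all $r$ such that $\|V_\theta^\pi\|_w<\infty$ at discount factor $e^{-r}$. This is the worst-case exponential growth rate of the expected cost. Define $r_\nu(\pi)$ in the same way for a pool, and put $r_\nu^*=\inf_\pi r_\nu(\pi)$.

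**Corollary 1.** For a finite family and any real targets $(b_\theta)$,
$$\inf_\pi\max_\theta\big(r_\theta(\pi)-b_\theta\big)=\sup_{\nu\in\Delta(\Theta)}\Big(r_\nu^*-\sum_\theta\nu_\theta b_\theta\Big).$$

*Proof.* For real $x$, apply Theorem 2 and Remark 2 with $\gamma=1$ to the sets $e^{-x-b_\theta}\mathcal P_\theta$. Their pools are $\exp(-x-\sum_\theta\nu_\theta b_\theta)\mathcal P_\nu$. If $x$ exceeds the right side, all these pools have values of finite norm, so the left side is at most $x$. If $x$ exceeds the left side, the scaled family is learnable, so the right side is at most $x$. ∎

This also applies to problems with a bounded stage cost $c$. Append a coordinate $x_t>0$ with $x_{t+1}=x_te^{c(s_t,a_t,\xi_t)}$, and take $\mathcal C=w=x$. The growth rate is then the long-run risk-sensitive cost.

### 4.2 Convex families

**Corollary 2.** Suppose that Assumption 2 holds, that $\Theta$ is convex, and that $\{(\theta,p):p\in\mathcal P_\theta(s,a)\}$ is convex for every $(s,a)$. Then the family is learnable if and only if $\sup_\theta\|V_\theta\|_w<\infty$.

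*Proof.* Necessity is clear. Put $\bar\theta=\sum_\theta\nu_\theta\theta$. Then $\prod_\theta p_\theta^{\nu_\theta}\le\sum_\theta\nu_\theta p_\theta\in\mathcal P_{\bar\theta}$. Lemma 2 with $\zeta=0$ gives $V_\nu\le V_{\bar\theta}$, and Theorem 3 applies. ∎

On a finite support this covers boxes, $\phi$-divergence balls and contamination neighborhoods of fixed size, with an unknown center in a convex set. On a compact space it covers the corresponding Wasserstein balls.

The condition is weaker than robustness against the union of the candidates. For example, let an uncontrolled discounted cost be multiplied by $f(\xi_t)$ at even times and by $f(-\xi_t)$ at odd times, where $f(1)=1/3$ and $f(-1)=3/2$. Every i.i.d. distribution gives a mean two-step factor of at most $(11/12)^2$. Their union allows the factor $(3/2)^2$.

### 4.3 A sharp moment condition

Call a candidate *$r$-stabilizable* if, when it is known, the problem with cost $\mathcal C^r$ and discount factor $\gamma^r$ has value at most a constant times $w^r$.

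**Corollary 3.** Any $k$ candidates that are each $k$-stabilizable form a learnable family. For every $1\le r<k$, there are $k$ candidates that are each $r$-stabilizable but do not form a learnable family.

*Proof.* Given $\nu$, choose $\theta$ with $\nu_\theta\ge1/k$. The inequalities of Hölder and Jensen give
$$\rho_\nu(h)\le\rho_\theta(h^{1/\nu_\theta})^{\nu_\theta}\le\rho_\theta(h^k)^{1/k}.$$
Let $U$ be the value of the $k$-th power problem for $\theta$, with $w^k\le U\le Mw^k$. By Lemma 1, choose actions with $\mathcal C^k+\gamma^k\rho_\theta(U\circ g)\le U+w^k/2$. They satisfy $\mathcal C\le(2U)^{1/k}$ and
$$\gamma\rho_\nu(U^{1/k}\circ g)\le\big(1-\tfrac1{2M}\big)^{1/k}U^{1/k}.$$
Summing a geometric series gives $\|V_\nu\|_w<\infty$, and Theorem 2 applies.

For sharpness, take $\Xi=\{-1,1\}^k$ and $\Theta=\mathcal A=\{1,\dots,k\}$. Let $\mathcal P_\theta$ consist of all distributions under which the coordinate $\xi^{(\theta)}$ has mean zero. Let $\mathcal C=w=s>0$ and

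$$\gamma g(s,a,\xi)=f(\xi^{(a)})\,s,\tag{4.1}$$

where $f>0$ is nonconstant and $f(1)^k+f(-1)^k=2$. For $r<k$ we have $f(1)^r+f(-1)^r<2$. The action $a=\theta$ therefore shows that each candidate is $r$-stabilizable.

Let $\nu$ be uniform. Against action $a$, nature takes $p_a$ uniform, and $p_\theta(\xi)=2^{-k}f(\xi^{(a)})^k$ for $\theta\ne a$. These choices are admissible. Their geometric mean is $q(\xi)=2^{-k}f(\xi^{(a)})^{k-1}$, so $\sum_\xi q(\xi)f(\xi^{(a)})=1$. Every term of the pooled cost then equals $s_0$, and $V_\nu=\infty$. ∎

### 4.4 Finite-sample guarantee for the executed policy

Now let the candidates be single distributions $P\in\Theta$, so that the noise is i.i.d. Give the controller $N\ge1$ independent samples before it starts. Let $V^\pi_{N,P}$ be its expected cost, averaged over these samples.

**Corollary 4.** Let Assumption 2(ii) hold. If (3.1) holds, there are a constant $K'$ and policies such that $V_{N,P}^\pi\le(1+K'/\sqrt N)V_P$ for all $P\in\Theta$ and all $N$. Otherwise $\sup_P\|V^\pi_{N,P}\|_w=\infty$ for every $N$ and every policy.

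*Proof.* Let (3.1) hold with bound $M\ge2$, and let the policy of Theorem 3 cost at most $Kw$. Choose $\tilde P\in\Theta$ minimizing the $\ell_1$ distance to the empirical distribution, up to an error $1/N$. For $T=\lceil\sqrt N\rceil$ steps, use actions that attain the Bellman infimum for $\tilde P$ within $w/N$. Then start the policy of Theorem 3.

Put $\zeta=1/N+M\kappa\|\tilde P-P\|_1$. The first $T$ actions satisfy
$$(1-\zeta)\mathcal C+\gamma\rho_P(V_{\tilde P}\circ g)\le V_{\tilde P}.$$
If $\zeta\le1/2$, this inequality and Lemma 2 bound the conditional cost by
$$(1-\zeta)^{-2}V_P+KM\big(1-\tfrac1{2M}\big)^Tw.$$
In all cases these actions have $\mathcal C\le2Mw$, so the conditional cost is at most $(K+2MT)(2M\kappa)^Tw$. By Hoeffding's inequality, uniformly in $P$, we have $\mathbb E\zeta=O(N^{-1/2})$ and $\mathbb P(\zeta>1/2)=O(e^{-cN})$ for some $c>0$. Averaging and using $w\le V_P$ proves the first claim.

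Conversely, suppose that $V^\pi_{N,P}\le Kw$ for all $P$. A pool is now a single measure $q$, of mass $|q|$. Including the samples in the proof of (3.4) gives $|q|^NV_\nu\le Kw$. This bounds $V_\nu$ uniformly when $|q|\ge1/(2K\kappa)$. At every state, some action has $\mathcal C\le Kw$. When $|q|<1/(2K\kappa)$, these actions satisfy $\gamma\rho_\nu(w\circ g)\le w/2$, so $V_\nu\le2Kw$. Hence (3.1) holds. ∎

## 5 Examples

### 5.1 The exact tolerance to contamination

Let $\Xi=\{-1,1\}$, $\mathcal S=\mathbb R$, $\mathcal A=[-1,1]$, $\mathcal C=w=s^2$ and $g=c(a-\xi)s$. Put $\lambda=\gamma c^2>0$. The clean noise has mean $m_0$ or $-m_0$, where $0<m_0<1$. At each step nature may replace a fraction $\varepsilon$ of its distribution arbitrarily. The two candidates $\mathcal P_\pm$ thus consist of the distributions with mean in $\pm[m,m+2\varepsilon]$, where $m=(1-\varepsilon)m_0-\varepsilon$. Assume that $m>0$.

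A known candidate has finite value exactly when $\lambda(1-m^2)<1$. DROC over the union has finite value exactly when $\lambda<1$. The threshold for learning lies strictly between these.

**Proposition 1.** This family is learnable if and only if $\lambda\sqrt{1-m^2}<1$.

*Proof.* Let $p_\pm$ have means $\pm m$. Let $q$ be their $\nu$-weighted geometric mean, and put $h(\xi)=(a-\xi)^2$. For uniform $\nu$ we have $\sum qh=(1+a^2)\sqrt{1-m^2}$. This proves necessity.

For general $\nu$, put $|q|=q(1)+q(-1)$ and choose $a=(q(1)-q(-1))/|q|$. Since $4q(1)q(-1)=1-m^2$,
$$R:=\sum qh=(1-m^2)/|q|\le\sqrt{1-m^2}.$$
The distribution $\tilde q=qh/R$ has $\tilde q(1)=q(-1)/|q|\in[p_-(1),p_+(1)]$. So $\tilde q/p_+$ is nonincreasing in $\xi$, and its mean over $\mathcal P_+$ is largest at $p_+$, where it equals one. The symmetric statement holds for $\tilde q/p_-$. Theorem 1(i) with $\ell_\pm=q/p_\pm$ now gives $\rho_\nu(h)\le R$. Theorem 2 completes the proof. ∎

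For $\lambda>1$, learning is therefore possible exactly when
$$\varepsilon<\frac{m_0-\sqrt{1-\lambda^{-2}}}{1+m_0}.$$

### 5.2 Finite episodic values do not bound the executed cost

Let $\Xi=\{-1,1\}$, and let the noise be i.i.d. with distribution $P_+$ or $P_-$, where $P_\pm(\pm1)=0.9$. The state is $(x,i)$, with $w=x>0$ and $i\in\{0,1\}$ the previous action. Put $f(1)=1/3$ and $f(-1)=2$.

- Action $0$ costs $26x$ and gives $\gamma x'=x/2$.
- Action $1$ costs $x$. It gives $\gamma x'=f(\xi)x$ if $i=1$, and $\gamma x'=12f(\xi)x$ if $i=0$.

Always choosing action $0$ costs $52w$. So the family is learnable, and every DROC value is at most $52w$.

**Proposition 2.** Start from the uniform prior on $\{P_+,P_-\}$. At each step, act optimally for the posterior mean, or for the smallest credible set of level $1-\alpha$, where $0<\alpha<1/2$. Both schemes have infinite expected cost under both distributions.

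*Proof.* Let $y$ be the largest mean of $f$ over the current ambiguity set. The value is $v_ix$, where
$$v_1=\min\{26+v_0/2,\ 1+yv_1\},\qquad v_0=\min\{26+v_0/2,\ 1+12yv_1\}.$$
If $y\ge1$, then $v_0=v_1=52$ and only action $0$ is optimal. If $y\le2/3$, then $v_1\le3$ and only action $1$ is optimal.

The means of $f$ under $P_+$ and $P_-$ are $1/2$ and $11/6$. The posterior odds of $P_+$ are $9^n$, where $n$ is the sum of the observations. For the posterior mean, $y\ge7/6$ when $n\le0$, and $y\le19/30$ when $n\ge1$. The credible set equals $\{P_+\}$ above a threshold in $n$ and contains $P_-$ otherwise. So each scheme plays action $1$ exactly when $n\ge n_0$, for some $n_0\ge1$.

Follow the path that rises to $n_0$ and then alternates $-1,+1$. Each cycle has probability $0.09$ and multiplies $\gamma^tx_t$ by $24\cdot\frac12=12$. Since $12\cdot0.09>1$, the expected cost diverges. ∎

This example violates the drift condition of [1], so it does not contradict the results there.

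### 5.3 Frequencies are not sufficient

Take the candidates of (4.1) with $k=2$, and now let $f(z)=0.99(1+z/10)$. Add the parity of time to the state. Use the dynamics (4.1) at even times and $\gamma s'=s$ at odd times. Since $0.99^2\cdot1.01<1$, both candidates are $2$-stabilizable. The family is learnable by Corollary 3.

**Proposition 3.** Suppose that at even times the action distribution depends only on the time and on the counts of the past noise values. Then $V_1^\pi+V_2^\pi=\infty$.

*Proof.* Under candidate $\theta$, let nature draw two independent uniform points of $\Xi$ for each pair of steps. It reveals first the one whose coordinate $3-\theta$ is larger, keeping the original order in a tie. Coordinate $\theta$ is independent of this ordering, so it remains a fair sign given the past. The strategy is therefore admissible.

Reordering does not change the counts at even times. Hence the action at each even time has the same distribution under both candidates. At such a time, $\xi^{(a)}=1$ with probability $1/2$ if $a=\theta$, and with probability $3/4$ otherwise. Adding the two expectations gives
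$$\sum_{\theta=1}^2\mathbb E_\theta\log\frac{\gamma^{2n}s_{2n}}{s_0}=n\Big(2\log0.99+\tfrac54\log1.1+\tfrac34\log0.9\Big)\ge0.02\,n.$$
By Jensen's inequality, $\sum_\theta\mathbb E_\theta[\gamma^{2n}s_{2n}]\ge2s_0$ for every $n$. ∎

In this example the Bellman equation is homogeneous in $s$, so its minimizers do not depend on the size of $s$. Proposition 3 thus applies to every episodic scheme that computes its ambiguity set from the counts and breaks ties without using the size of $s$. This includes Dirichlet credible boxes with any radius schedule, and sets built from any posterior over i.i.d. models. Algorithm 1 succeeds because its update depends on the decision at which each observation arrived.

## 6 Concluding remarks

Adaptive control with an unknown ambiguity set is a game with hidden information. We have shown that its solvability at bounded weighted cost, and for finite families its optimal growth rates, are determined by fully observed DROC problems. The ambiguity set to attach to a belief is the geometric mean of the candidates. The belief should be updated slowly, using the dual variables of the pooled Bellman equation.

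Three questions remain open. We have treated only discrete distributions, and continuous ones would require a measurable version of Theorem 1. We have determined when the minimax cost is finite, but not its value, and the constant in (3.3) is large. Finally, the complexity of checking (3.1) for many candidates is unknown.
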